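# An order-free view of independence with application to the axiomatization of atomless probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplication law is studied as a bare binary relation between events. We give axioms on this relation which, on a σ-complete Boolean algebra, hold exactly when it is the independence relation of an atomless, countably additive probability. They involve no numbers, no ordering by likelihood and no conditional independence. One of them is a richness condition.

The result comes from a more general one. If the negation axiom is dropped and an ideal of exceptional events is admitted, we obtain the multiplication laws of a class of semiring-valued measures whose events can be freely split. When independence is preserved under countable exclusive disjunctions, each such measure is either possibilistic (with values that may be only partially ordered), or an atomless probability refined by a possibilistic measure on its null events. Within this family, the negation rule singles out probability, and two disjunction criteria single out possibility and Zadeh's unrelatedness.

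## 0 INTRODUCTION

Independence is usually defined from a measure of uncertainty, although one can often judge two events independent without being able to say how likely they are. It is therefore natural to ask whether independence can come first, and the measure be derived from it.

Dubois, Fariñas del Cerro, Herzig and Prade (1994) raised this question in possibility theory. They showed that their strong independence relation encodes the whole possibility ordering, and they proposed axioms for it. They contrasted this with probabilistic independence, which they held cannot be axiomatized without a comparative probability relation. They conjectured the same of Zadeh's unrelatedness, and left the product-based possibilistic case open.

We show that, for atomless measures, probabilistic independence can be axiomatized alone. Apart from non-triviality, it is enough to add two order-free principles to the textbook rules (Theorem 4). No comparability, Archimedean or topological axiom is needed.

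The proof treats probability and possibility together. We first show that a common core of axioms forces independence to be a multiplication law (Theorem 1). We then determine the form of the laws that respect countable disjunctions (Theorem 2). Finally, three properties discussed by Dubois et al. turn out to characterize three calculi (Theorem 3). All these results depend on a richness axiom, which finite algebras do not satisfy.

Events are elements of a Boolean algebra $\mathcal B$ with top True and bottom False. We write $AB$ for $A\wedge B$, $\bar A$ for $\neg A$, and $A\subseteq B$ when $A$ implies $B$. The disjunction of mutually exclusive events is written $A+B$. We say that $X$ and $Y$ *agree on* $D$ if $XD=YD$.

## 1 PROBABILISTIC INDEPENDENCE

### 1.1 The Role of the Ordering

Write $A\perp B$ for $Prob(AB)=Prob(A)\,Prob(B)$. The following rules are classical.

**(symmetry)** If $A\perp B$ then $B\perp A$.

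**(truth)** True and False are independent of every event.

**(negation)** If $A\perp B$ then $A\perp\bar B$.

**(disjunction)** If $A\perp B$, $A\perp C$, and $B,C$ are exclusive, then $A\perp B+C$.

**(σ-disjunction)** If $A\perp B_n$ for all $n$, and the $B_n$ are pairwise exclusive, then $A\perp\bigvee_n B_n$.

These rules are far from complete. Fine (1973) and Luce and Narens (1978) study qualitative independence together with an ordering of events. Suppes and Alechina (1994) define it from an ordering of extended indicator functions. An ordering is a strong primitive, since under suitable axioms it yields the measure by itself (Villegas 1964).

Chen, Rubin and Vitale (1997) proved that an atomless probability is determined by its independent pairs. That is a uniqueness theorem, in which the measure is given. Our concern is existence: which relations come from a measure?

### 1.2 Conjunction and Extension

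Call an event *normal*, for the moment, if its probability is positive. Then the following is valid.

**(conjunction)** Suppose that $C\perp B$ and $C\perp AB$. If $A\perp B$ then $A\perp BC$. If $C$ is normal, the converse holds too.

Thus conjoining an irrelevant event to $B$ neither creates nor removes a dependence. This is a restricted relative of the conjunction criterion of Gärdenfors (1978), which the multiplication law violates.

Atomless probabilities also satisfy a richness principle.

**(extension)** If $A$ and $B$ are exclusive, then every event $C$ agrees on $A$ with some $C'$ such that both $C'$ and $\neg C'$ are independent of $A$ and of $B$.

We call $C'$ an *extension of $C$ from $A$*. The principle says that a trial performed in one context can be imitated in other contexts. With $B=$ False it asks for a conditional event that is independent of its antecedent, an idea found in van Fraassen (1976).

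## 2 A COMMON FRAMEWORK

### 2.1 Independence Structures

**(Def ⊥)** An *independence structure* on $\mathcal B$ consists of a binary relation $\perp$ and an ideal $\mathcal N$. Events in $\mathcal N$ are called *exceptional*, and the others *normal*. We require (symmetry), (truth), (disjunction), (conjunction), (extension), and:

**(normality)** Two independent normal events have a normal conjunction.

**(non triviality)** There are three pairwise exclusive normal events.

Note that (negation) is not required. In Section 7, where it is present, $\mathcal N$ will be defined from $\perp$ and (normality) will be derived.

### 2.2 Scales and Measures

A *scale* is a commutative semiring $K$, with $0\alpha=0$ and $1\ne0$, such that:

(S1) $\alpha+\beta$ is invertible iff $\alpha$ or $\beta$ is invertible.

(S2) For all $\alpha,\beta$ there are $u,v$ with $u+v=1$, $\alpha=u(\alpha+\beta)$ and $\beta=v(\alpha+\beta)$.

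Invertibility always refers to multiplication. Condition (S2) says that conditioning is possible.

A *splittable measure* is a map $m:\mathcal B\to K$ with $m(\text{False})=0$, $m(\text{True})=1$, $m(A+B)=m(A)+m(B)$, and:

**(splitting)** If $m(D)=\alpha+\beta$, then $D=D_1+D_2$ for some events with $m(D_1)=\alpha$ and $m(D_2)=\beta$.

Its *multiplication law* is the relation $m(AB)=m(A)m(B)$. The elements $m(A)$ are called *values*.

By (S1), the elements $2=1+1$, $3$, and so on are invertible. Every $\alpha\in K$ is the quotient of a value by an invertible value, as we see by splitting $1=\alpha/(1+\alpha)+1/(1+\alpha)$.

The scale $([0,\infty),+,\times)$ is that of probability. Atomless countably additive probabilities are splittable, by Sierpiński's intermediate value theorem. Other scales are $([0,\infty),\max,\times)$, which underlies the calculus of Spohn (1988), and $([0,1],\max,*)$ for any continuous triangular norm $*$. For $*=\min$ the multiplication law is the unrelatedness of Zadeh (1978).

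## 3 EQUALLY LIKELY EVENTS

We fix an independence structure. Our first task is to say, using independence only, that two events are equally likely. We use (symmetry), (truth) and (disjunction) without mention.

**Facts.**

1. If $A\perp B$ and $C\perp B$, then $C\perp AB$ iff $A\perp BC$.
2. Let $D\subseteq E$, let $X$ be independent of $D$ and of $E$, and let $Y$ agree with $X$ on $E$. If $Y\perp E$ then $Y\perp D$. If $D$ is normal, the converse holds.
3. If $D_0,\dots,D_n$ are pairwise exclusive, every event agrees on $D_0$ with some $W$ such that $W$ and $\bar W$ are independent of each $D_j$.
4. Every normal event contains two exclusive normal events.
5. Every finite set of events has a *coin*: an event $S$ such that $S$ and $\bar S$ are normal and independent of every member of the subalgebra generated by the set. For $X,D$ in this subalgebra, $X\perp D$ iff $X\perp DS$, and $DS$ is normal if $D$ is. The same holds for $\bar S$.

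*Proof.* 1. Apply the first half of (conjunction) twice, exchanging $A$ and $C$.

2\. Let $D^*$ extend $D$ from $E$, so that $D^*E=D$ and $D^*\perp E$. By Fact 1, $D^*$ is independent of $XE=YE$. Apply (conjunction) with $(A,B,C)=(Y,E,D^*)$. If $D$ is normal, so is $D^*$.

3\. The case $n=0$ is (extension). Suppose $W$ works for $D_0,\dots,D_{n-1}$. Extend it from $D_0+\dots+D_{n-1}$, taking $B=D_n$. Fact 2 shows that the earlier independences are kept.

4\. Suppose that the normal event $A$ does not. Of three exclusive normal events, at most one has a normal conjunction with $A$. So two of them, $N_1$ and $N_2$, have normal conjunctions with $\bar A$. Let $W$ extend $N_1$ from $\bar A$, taking $B=A$. Then $W$ and $\bar W$ are normal and independent of $A$. By (normality), $WA$ and $\bar WA$ are normal, a contradiction.

5\. Some atom $D_0$ of the subalgebra is normal. By Fact 4 choose $X$ with $XD_0$ and $\bar XD_0$ normal, and apply Fact 3 to $X$ and the list of atoms. The remaining claims are (conjunction) and (normality). Q.E.D.

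We now compare events in exclusive contexts.

**(Def ≈)** Let $D,E$ be exclusive and normal. We write $(X|D)\approx(Y|E)$ iff some event agrees with $X$ on $D$, agrees with $Y$ on $E$, and is independent of both $D$ and $E$. Such an event is a *witness*.

**Proposition 3.1.** Let $D,E$ be exclusive and normal.

(a) Suppose $(Z|D)\approx(Z|E)$. Then $Z\perp D$ iff $Z\perp E$.

(b) Suppose that $Z$ is independent of $D$ and of $E$, and that $(Z|D)\approx(Y|E)$. Then $Z'=Z\bar E+YE$ is independent of $D$ and of $E$.

(c) Let $F$ be normal and exclusive of $D+E$. If $(X|D)\approx(Y|E)$ and $(Y|E)\approx(V|F)$, then $(X|D)\approx(V|F)$.

(d) Let $D_1\subseteq D$ be normal, and let $X$ be independent of $D$ and of $D_1$. Then $(X|D)\approx(Y|E)$ iff $(X|D_1)\approx(Y|E)$.

*Proof.* (a) A witness is independent of $D$, $E$ and $D+E$, and agrees with $Z$ on $D+E$. By Fact 2, both statements are equivalent to $Z\perp D+E$.

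(b) Put $G=D+E$. By (extension) there is $D^*$ with
$$D^*G=D,\qquad D^*\perp G,\qquad D^*\perp Z\bar G.$$
Since $Z$ is independent of $G$ and of $D^*G$, Fact 1 gives $D^*\perp ZG$. The same argument applied to a witness gives $D^*\perp Z'G$. Adding $Z\bar G$ to each, we find that $Z$ and $Z'$ are both independent of $D^*$.

They also agree on $D^*$, because $D^*$ excludes $E$. As $D\subseteq D^*$ and $Z\perp D$, Fact 2 gives $Z'\perp D$. Then $Z'\perp E$ by (a).

(c) Extend a witness of the first relation from $D+E$, taking $B=F$. By Fact 2 the result is independent of $D$, $E$ and $F$. Replace its part in $F$ by $VF$. The new event is independent of $E$ and $F$ by (b), hence of $D$ by (a). It is the required witness.

(d) By Fact 2, a witness for $D$ is a witness for $D_1$. Conversely, extend $X$ from $D$, taking $B=E$. The result is independent of $D_1$ by Fact 2. Replace its part in $E$ by $YE$. The new event is independent of $D_1$ and $E$ by (b), hence of $D$ by Fact 2. Q.E.D.

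A *test* for $(X,Y)$ is a pair $(D,E)$ of exclusive normal events with $X\perp D$ and $Y\perp E$. It *succeeds* if $(X|D)\approx(Y|E)$.

**(Def ≡)** $X\equiv Y$ iff some test for $(X,Y)$ succeeds.

**Proposition 3.2.** If $X\equiv Y$, every test for $(X,Y)$ succeeds. The relation $\equiv$ is an equivalence relation. For any coin $S$ for $X,Y$,
$$X\equiv Y\quad\text{iff}\quad XS+Y\bar S\ \text{ is independent of } S \text{ and of } \bar S.\tag{1}$$

*Proof.* Let $(D,E)$ succeed, let $(D',E')$ be another test, and let $S$ be a coin for all these events and $X,Y$. By 3.1(d), used on both sides, $(DS,ES)$ succeeds. Hence
$$(X|D'\bar S)\approx(X|DS)\approx(Y|ES)\approx(Y|E'\bar S),$$
where the outer relations have witnesses $X$ and $Y$. The four contexts are pairwise exclusive. By 3.1(c), $(D'\bar S,E'\bar S)$ succeeds, and by 3.1(d) so does $(D',E')$.

Formula (1) is the test $(S,\bar S)$. Reflexivity and symmetry are now clear. For transitivity, let $S$ be a coin for $X,Y,V$ and let $T$ be a coin for $X,Y,V,S$. Apply 3.1(c) to the contexts $ST$, $S\bar T$, $\bar S$. Q.E.D.

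Formula (1) can be read as follows. Let a coin decide whether we bet on $X$ or on $Y$. The two events are equally likely when winning is independent of the coin.

**Proposition 3.3.**

(a) If $X_1\equiv Y_1$ and $X_2\equiv Y_2$, then $X_1+X_2\equiv Y_1+Y_2$ whenever both disjunctions are exclusive. If $X\equiv Y$ and $X$ is normal, so is $Y$.

(b) For any $X$ and any finite subalgebra there is a *copy* $W$ of $X$: we have $W\equiv X$ and $\bar W\equiv\bar X$, and $W,\bar W$ are independent of every member of the subalgebra.

(c) Let $X\perp D$ and $Y\perp D$. If $X\equiv Y$ then $XD\equiv YD$. If $D$ is normal, the converse holds.

(d) If $X\equiv Y$ and $XD\equiv YD$, then $D\perp X$ iff $D\perp Y$.

*Proof.* Let $S$ be a coin for all the events concerned, and put $Z=XS+Y\bar S$.

(a) The first claim follows from (1) and (disjunction). If $X$ is normal, so are $XS$ and $Z$. Since $Z\perp\bar S$, so is $Z\bar S\subseteq Y$.

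(b) First note that if $U,V$ agree on a normal event $D$ and are both independent of it, then $U\equiv V$. Indeed, for a coin $T$, the test $(DT,D\bar T)$ has witness $U$.

Let the $D_j$ be the atoms of the subalgebra. By Fact 3, take $W_1$ agreeing with $X$ on $S$, with $W_1$ and $\bar W_1$ independent of $S$ and of each $D_j\bar S$. Then take $W$ agreeing with $W_1$ on $\bar S$, with $W$ and $\bar W$ independent of $\bar S$ and of each $D_jS$. By Fact 2 they are independent of each $D_j\bar S$ too, hence of $D_j$. The first observation gives $X\equiv W_1\equiv W$, and likewise for the negations.

(c) By Fact 5, $D$ is independent of $XS$ and $Y\bar S$, hence of $Z$. By Fact 1, $ZD\perp S$ iff $Z\perp DS$. Now $Z$ agrees with $X$ on $S$, and $X$ is independent of $S$ and $DS$. By Fact 2, $Z\perp S$ implies $Z\perp DS$, and conversely if $D$ is normal. The same holds for $\bar S$, and (1) concludes.

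(d) By (1), $S$ is independent of $Z$ and $ZD$. Since $XS=ZS$, two uses of (conjunction) show that $D\perp X$ iff $D\perp Z$. Similarly $D\perp Y$ iff $D\perp Z$. Q.E.D.

## 4 THE MULTIPLICATION LAW

**Theorem 1** (soundness and completeness). A pair $(\perp,\mathcal N)$ is an independence structure iff there is a splittable measure $m$, on some scale, such that $\perp$ is its multiplication law and $\mathcal N$ is the set of events with non-invertible value. The scale and the measure are unique up to isomorphism.

*Proof.* From right to left, (S1) shows that $\mathcal N$ is an ideal, and splitting True into thirds gives (non triviality). Under the hypotheses of (conjunction), $A\perp BC$ reads
$$m(AB)\,m(C)=m(A)\,m(B)\,m(C),$$
which proves that axiom. For (extension), take $u,v$ from (S2) for $m(AC)$ and $m(A\bar C)$. Split each of $B$ and $\neg(A+B)$ in the proportions $u,v$, and let $C'$ consist of $AC$ and the two first parts. Then $m(C')=u$ and $m(\neg C')=v$, and the required independences follow. The other axioms are immediate.

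From left to right, let $m(X)$ be the class of $X$ under $\equiv$, and let $R$ be the set of classes.

1\. **Multiplication.** Put $m(X)m(D)=m(XD)$ whenever $X\perp D$. By 3.3(b), any two classes have independent representatives. Suppose also that $Y\perp E$, $Y\equiv X$ and $E\equiv D$. For a copy $W$ of $X$ independent of $D$ and $E$, 3.3(c) gives
$$XD\equiv WD\equiv WE\equiv YE.$$
So the product is well defined. It is commutative, with unit $m(\text{True})$ and zero $m(\text{False})$. For associativity, choose representatives with $A\perp B$, $C\perp B$ and $C\perp AB$, and apply (conjunction).

Suppose that $m(XD)=m(X)m(D)$. A copy $Y$ of $X$ independent of $D$ then satisfies $XD\equiv YD$, so $X\perp D$ by 3.3(d). Thus $\perp$ is the multiplication law of $m$.

2\. **Fractions.** The classes of normal events form a submonoid $U$, whose elements can be cancelled by 3.3(c). Let $K\supseteq R$ be the monoid of fractions $r/s$ with $r\in R$, $s\in U$. If a product lies in $U$, so do its factors, because $\mathcal N$ is an ideal. Hence $r/s$ is invertible iff $r\in U$. In particular $1\neq0$.

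3\. **Addition.** Say that exclusive events $X_1,\dots,X_k$ *realize* $\alpha_1,\dots,\alpha_k$ *with factor* $\gamma$ if $\gamma$ is invertible and $m(X_i)=\gamma\alpha_i$.

Every finite list is realized. Take exclusive normal events $D_i$ by Fact 4, and choose $\gamma\in U$ with all $\gamma\alpha_i/m(D_i)$ in $R$. Then intersect $D_i$ with an independent event of that class.

If $X,Y$ realize $\alpha,\beta$ with factor $\gamma$, put
$$\alpha+\beta=m(X+Y)/\gamma .$$
Intersecting $X$ and $Y$ with an event of class $r$ independent of both multiplies $m(X)$, $m(Y)$ and $m(X+Y)$ by $r$. So any two realizations can be brought to a common factor, and 3.3(a) shows that the sum is well defined.

The same observation shows that multiplication by elements of $R$, and hence by fractions, distributes over sums. Addition is commutative with neutral element $0$, and realizing a triple shows that it is associative. Taking $\gamma=1$ shows that $m$ is additive. Finally, (S1) holds because $X+Y$ is normal iff $X$ or $Y$ is.

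4\. **Splitting.** Let $X,Y$ realize $\alpha,\beta$, and let $W$ extend $X$ from $X+Y$. Then $u=m(W)$ and $v=m(\bar W)$ satisfy (S2). If $m(D)=\alpha+\beta$, a copy of $W$ for the subalgebra generated by $D$ splits $D$ as required.

5\. **Uniqueness.** Let $m'$ be another representation, on a scale $K'$. By (1), $X\equiv Y$ iff $m'(X)=m'(Y)$. So $m'=h\circ m$ for an injective multiplicative map $h$ on $R$. It extends injectively to fractions, and preserves sums by step 3. It is onto, since every element of $K'$ is a value divided by an invertible value. Q.E.D.

**Remark.** Write $\alpha\le\beta$ if $\beta=\alpha+\delta$ for some $\delta$. By (splitting), $m(B)\le m(A)$ iff $B\equiv A'$ for some $A'\subseteq A$. So the comparative relation that earlier axiomatizations take as primitive is now defined by (1).

## 5 COUNTABLE DISJUNCTIONS

Theorem 1 allows many scales, for instance the nonnegative part of any ordered field. We now show how strongly (σ-disjunction) restricts them. In this section $\mathcal B$ is σ-complete and $m$ is the measure of an independence structure. By a *sequence* we mean a sequence of pairwise exclusive events.

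Two consequences of repeated splitting will be used.

(R1) If $(X_n)$ is a sequence in $D$ and $m(E)=\lambda m(D)$, then $E$ contains a sequence with values $\lambda m(X_n)$. We say that $(X_n)$ is *transferred* from $D$ to $E$.

(R2) If $x_n+m(D)=m(D)$ for all $n$, then $D$ contains a sequence with values $x_n$.

For (R1), keep the value of the remainder in $E$ equal to $\lambda$ times that of the remainder in $D$. For (R2), keep the value of the remainder equal to $m(D)$.

**Proposition 5.1.** (σ-disjunction) holds iff, for all sequences $(X_n),(Y_n)$ and all $\gamma\in K$,
$$m(Y_n)=\gamma\, m(X_n)\ \text{ for all } n\quad\text{implies}\quad m\big(\textstyle\bigvee Y_n\big)=\gamma\, m\big(\bigvee X_n\big).\tag{2}$$

*Proof.* Taking $Y_n=AX_n$ and $\gamma=m(A)$ shows that (2) is sufficient. We prove necessity in three steps.

1\. Let $D,E$ be normal events with normal negations. Suppose $X_n\subseteq D$, $Y_n\subseteq E$ and
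$$m(X_n)/m(D)=m(Y_n)/m(E)=r_n.$$
We claim that $m(\bigvee X_n)/m(D)=m(\bigvee Y_n)/m(E)$.

If $D,E$ are exclusive, transfer $(X_n)$ from $D$ to $\neg(D+E)$, obtaining $(W_n)$. Each $B_n=X_n+Y_n+W_n$ has value $r_n$ and is independent of $D$ and $E$. So is $\bigvee B_n$, and both ratios equal its value.

In general, take a coin $S$ for $D,E$ and transfer along $D,\ \bar DS,\ \bar E\bar S,\ E$. Consecutive events in this list are exclusive.

2\. Let $\gamma=1$. Choose $G=G_1+G_2$ with $m(G_1)=m(G_2)=1/4$ and $m(\bar G)=1/2$. Transfer $(X_nG)$ from $G$ to $G_1$, and $(X_n\bar G)$ from $\bar G$ to $G_2$, and add the results termwise. This gives a sequence in $G$ with values $m(X_n)/2$. By step 1 its disjunction has value $m(\bigvee X_n)/2$. Do the same for $(Y_n)$, and apply step 1 with $D=E=G$.

3\. Let $a=m(A)$. Transfer $(X_n)$ from True to $A$ and to $\bar A$, and add termwise. The resulting $X_n'$ have values $m(X_n)$ and are independent of $A$. By (σ-disjunction) and step 2, the sequence $(AX_n')$ has values $a\,m(X_n)$ and a disjunction of value $a\,m(\bigvee X_n)$.

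Write $\gamma=a/b$, where $a,b$ are values and $b$ is invertible. Perform this construction for $(X_n)$ with $a$, and for $(Y_n)$ with $b$. Step 2, applied to the two results, gives (2). Q.E.D.

Let $J=\{x\in K: x+x=x\}$. It is closed under sums and under multiplication by any element of $K$. By (S2), $\alpha\le\beta$ implies that $\alpha$ is a multiple of $\beta$, so $J$ is closed downwards. For $x\in J$ we have $x\le y$ iff $x+y=y$. Hence $\le$ is a partial order on $J$, in which $+$ is the supremum. Thus $J$ is the possibilistic part of the scale.

**Theorem 2** (classification). Let an independence structure on a σ-complete algebra satisfy (σ-disjunction). Then exactly one of the following holds.

**(Π)** $K=J$, and $m(\bigvee A_n)=\sup m(A_n)$ for every countable family of events.

**(P)** $K$ is the disjoint union of $J$ and the positive reals with their usual operations, and $r+x=r$ and $rx=x$ for every real $r>0$ and $x\in J$. There is an atomless, countably additive probability whose null events are the exceptional events and which equals $m$ on the normal events. For countable families of exceptional events, $m(\bigvee A_n)=\sup m(A_n)$.

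*Proof.* We begin with three consequences of (2).

(i) *The events with values in $J$ form a σ-ideal.* Take $Y_n=X_n$ and $\gamma=2$.

(ii) *On this σ-ideal, $m(\bigvee A_n)$ is the supremum in $J$ of the $m(A_n)$.* We may suppose the $A_n$ exclusive. Let $c\in J$ be an upper bound and put $\gamma=1/(1+c)$. By (R2), an event of value $\gamma c$ contains a sequence with values $\gamma m(A_n)$. By (2), $m(\bigvee A_n)\le c$.

(iii) *If all terms of an infinite sequence have value at least $x$, then $x\in J$.* Shrink the terms to events $X_n$ of value $x$, and take $Y_n=X_{2n}+X_{2n+1}$. The common disjunction has a value $s$ with $s=2s$, and $x\le s$. In particular, if $x\le2^{-n}$ for all $n$, then $x\in J$.

If $1\in J$, then $J=K$ and we have case (Π). From now on suppose $1\notin J$, so that no element of $J$ is invertible.

1\. **Comparison.** *Any two values can be written $\alpha=c+x$ and $\beta=c+y$ with $xy\in J$.*

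Start from events $X_0,Y_0$ with these values. Given $X_n,Y_n$, choose $U_n\subseteq X_n$ and $V_n\subseteq Y_n$, both of value $m(X_n)m(Y_n)$. Remove them to obtain $X_{n+1},Y_{n+1}$. By (2), $\bigvee U_n$ and $\bigvee V_n$ have the same value $c$. Put $x=m(\bigwedge X_n)$ and $y=m(\bigwedge Y_n)$. Every $U_n$ has value at least $xy$, so (iii) applies.

2\. **Every non-invertible element lies in $J$.** It suffices to treat the value of an exceptional event $X$. For each $n$, step 1 gives $m(X)=c+x$ and $2^{-n}=c+y$ with $xy\in J$. By (S1), $c$ is not invertible, so $y$ is. Therefore $x\in J$.

So $X=C_n+E_n$ with $m(C_n)\le2^{-n}$ and $m(E_n)\in J$. By (iii), $m(\bigwedge C_n)\in J$. Since $X=\bigwedge C_n\vee\bigvee E_n$, (i) gives $m(X)\in J$.

3\. **If $r$ is invertible and $x\in J$, then $r+x=r$.** Dividing by $r+x$, we may suppose $r+x=1$, and we must show $r=1$.

Repeated splitting gives decreasing events $A_n$, starting from True, with $m(A_n)=r^n$ and $m(A_n\bar A_{n+1})=r^nx$. By (i), $\neg\bigwedge A_n$ is exceptional. So $w=m(\bigwedge A_n)$ is invertible, and $w\le r^n$ for all $n$.

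The elements $x_n=xwr^{-n}$ lie in $J$ and are at most $1$. By (R2) they are the values of a sequence $(X_n)_{n\ge0}$. Let $s$ be the value of its disjunction, and $s'$ the value when $X_0$ is omitted. By (2), $s=rs'$. Also $x_0=rx_1\le x_1\le s'$, so $s=x_0+s'=s'$. Thus $rs=s$.

Since $xw\le s$, the element $xw$ is a multiple of $s$. Hence $rxw=xw$, and so $rx=x$. Finally $1+x=1$, which gives
$$1=r+x=r(1+x)=r.$$

4\. **The real numbers.** Let $K_0$ consist of $0$ and the invertible elements. It is closed under sums and products.

Take invertible $\alpha,\beta$, rescaled so as to be values, and write them as in step 1. One of $x,y$ is not invertible, say $x$. Then $c$ is invertible, and $\alpha=c$ by steps 2 and 3. So $\beta=\alpha+y$, and if $y$ is not invertible we can replace it by $0$. Thus any two elements of $K_0$ differ by an element of $K_0$.

If $\sigma+\delta=\sigma$ with $\delta$ invertible, then $1+\delta/\sigma=1$, which contradicts (R2) and (iii). Together with the previous paragraph, this shows that addition in $K_0$ is cancellative. Hence $K_0$ is the nonnegative part of an ordered field. The field is Archimedean by (iii), so it is isomorphic to a subfield of the reals.

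5\. **The probability.** Put $Prob(A)=m(A)$ for normal $A$, and $Prob(A)=0$ otherwise. By step 3 this is finitely additive.

Suppose that a sequence satisfies $\sum Prob(X_n)<c<Prob(\bigvee X_n)$ with $c$ rational. By (i) we may replace its exceptional terms by False. Repeated splitting gives a sequence with the same values inside an event of value $c$, which contradicts (2). So $Prob$ is countably additive.

It is atomless by Fact 4. Therefore it takes every value in $[0,1]$, and $K_0=[0,\infty)$. Lastly, if $x\in J$ and $1/n\le r\le n$, then $x=x/n\le rx\le nx=x$, so $rx=x$. Q.E.D.

**Remark.** The repeated removal of products in step 1 is borrowed from Westerbaan, Westerbaan and van de Wetering (2020). They start from an algebra of degrees with cancellative addition and suprema of increasing sequences. In the absence of zero divisors, they show that it is $\{0\}$, $\{0,1\}$ or $[0,1]$. Here the algebra has to be built from the relation, and its addition need not be cancellative. The doubling argument in (iii) is familiar from Tarski (1949).

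Mixtures of type (P) were found by Dubois, Pap and Prade (2000), who assume a real scale with continuous operations. Theorem 2 derives this form without those assumptions.

**Example.** Both cases occur with any continuous triangular norm $*$. Take uncountably many coordinates, each showing either an ordinary number in $[0,1]$ or a *mark* in $(0,1]$. Allow only finitely many marks in each outcome, and use the product σ-field. For a finite pattern $\tau$ of marks, let $w(\tau)$ be their $*$-product. Let $P_\tau$ fix these marks and make the other coordinates ordinary, independent and uniform. Put
$$\Pi(A)=\sup\{w(\tau):P_\tau(A)>0\}.$$
Every event $D$ leaves some coordinate unused. Requiring the mark $u$ there gives a part of value $u*\Pi(D)$, and the rest has value $\Pi(D)$. So $\Pi$ is splittable. Since $*$ distributes over suprema, (σ-disjunction) holds, and we have case (Π).

For case (P), take $m(A)=P_\emptyset(A)$ when this is positive. Otherwise take $m(A)=\Pi(A)$, placed in a separate copy $J$ of $([0,1],\max,*)$.

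## 6 COMPARATIVE DISCUSSION

Dubois et al. observe that probabilistic independence obeys (negation), whereas unrelatedness obeys two criteria about arbitrary disjunctions:

**(DCI)** If $C$ is independent of $A$ and of $B$, it is independent of $A\vee B$.

**(DCD)** If $C$ depends on $A$ and on $B$, it depends on $A\vee B$.

They explain the difference by the way the underlying measures decompose. In an independence structure, the implication also runs the other way.

**Theorem 3** (the three criteria). Consider an independence structure with measure $m$.

1. (DCI) holds iff $K=J$, that is, iff addition is a supremum.
2. (DCD) holds iff $K$ is a chain with the operations max and min, so that $\perp$ is Zadeh's unrelatedness for $m$.
3. Under the hypotheses of Theorem 2, (negation) holds iff $m$ is an atomless, countably additive probability.

*Proof.* The three "if" directions are direct computations. For the second, suppose $A\vee B\perp C$. Whichever of $A,B$ has the more possible conjunction with $C$ is unrelated to $C$.

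1\. Split True into four events $E_i$ of value $1/4$. The events $A=E_1+E_2$, $B=E_1+E_3$ and $C=E_2+E_3$ are pairwise independent. By (DCI), $2/4=(3/4)(2/4)$, so $3+1=3$ in $K$. Then $3+3=3$, and dividing by $3$ gives $1+1=1$.

2\. Since $A\vee\bar A\perp A$, (DCD) gives $A\perp A$ or $\bar A\perp A$. In both cases $m(A)^2=m(A)$; in the second, use $m(A)=m(A)(m(A)+m(\bar A))$. So the only invertible value is $1$. Hence $1/2=1$, every $a\in K$ is a value, and $a+1=1$.

Given $a,b$, choose exclusive events $A_1,A_2$ of value $a$ and $B_1,B_2$ of value $b$. Put
$$A=A_1+B_2,\qquad B=A_2+B_1,\qquad C=A_1+B_1.$$
These events and $A\vee B$ all have value $a+b$, and $A\vee B\perp C$. By (DCD), $a=a+b$ or $b=a+b$. So $K$ is a chain and addition is max. If $a\le b$, then $a=a^2\le ab\le a$, so multiplication is min.

3\. Let $x\in J$ be a value. Since $1=1+x+x$, we can split True into $T+X_1+X_2$ with values $1,x,x$. The event $\bar X_2$ is independent of $X_1$ and of $X_1+X_2$. By (negation), so is $X_2$. This says $0=x^2$ and $x=x^2$. Therefore $J=\{0\}$, and Theorem 2 concludes. Q.E.D.

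The product-based possibilistic law is obtained in the same way.

**Corollary.** Under the hypotheses of Theorem 2, suppose that only False is exceptional, and that every $A$ satisfies $A\perp A$ or $\bar A\perp\bar A$. Then there is a real-valued, countably maxitive possibility measure $\Pi$ such that $A\perp B$ iff $\Pi(AB)=\Pi(A)\cdot\Pi(B)$.

*Proof.* The nonzero elements of $K$ form a group. If $\alpha+\beta=1$, splitting True shows that $\alpha=1$ or $\beta=1$. So the group is totally ordered, addition is max, and we are in case (Π).

Suppose that $g>1$, $\varepsilon\ne0$, and $\varepsilon g^n\le1$ for all $n$. By (R2) and Theorem 2, these elements have a supremum $s$. But $s/g$ is a smaller upper bound. So the group is Archimedean, and by Hölder's theorem it embeds in the multiplicative group of positive reals. Its image is trivial, cyclic or dense, and in each case the embedding preserves existing suprema. Q.E.D.

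## 7 APPLICATION TO THE AXIOMATIZATION OF PROBABILITY

We can now dispense with the ideal $\mathcal N$. Given a relation $\perp$, call an event *negligible* if every event contained in it is independent of all events.

**Theorem 4** (probabilistic independence axiomatized alone). Let $\perp$ be a binary relation on a σ-complete Boolean algebra, for instance a σ-field of sets. Read "normal" as "not negligible". The following are equivalent.

1. $\perp$ satisfies (symmetry), (truth), (negation), (σ-disjunction), (conjunction), (extension) and (non triviality).
2. There is an atomless, countably additive probability such that $A\perp B$ iff $Prob(A\wedge B)=Prob(A)\,Prob(B)$.

The probability is unique.

*Proof.* Assume 2. The negligible events are the null events, since any other event contains one that is not independent of itself. So 1 follows from Theorem 1 and the classical rules.

Assume 1. The negligible events form an ideal by (disjunction). By Theorem 3 it remains to prove (normality).

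Suppose that $B\perp C$, that both are normal, and that $BC$ is negligible. The event $C\bar B=\neg(\bar C+BC)$ is still normal and independent of $B$. So we may suppose $B$ and $C$ exclusive. The converse half of (conjunction) has the following special case.

(†) If $U\perp V$, where $V$ is normal and excludes $U$, then every event that excludes $U$ is independent of $U$.

By (†) for $(U,V)=(C,B)$, every $B_1\subseteq B$ is independent of $C$. By (†) for $(B_1,C)$, every $B_1\subseteq B$ is independent of all events that exclude it.

Now let $F$ be any event. Then $F\bar B_1\perp B_1$. Also $FB_1\subseteq B$ excludes $\bar B_1$, so it is independent of $\bar B_1$, and of $B_1$ by (negation). Hence $F\perp B_1$. So $B$ is negligible, a contradiction.

Uniqueness, which is due to Chen et al. (1997), also follows from Theorem 1, since the scale $[0,\infty)$ has no automorphism other than the identity. Q.E.D.

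Neither of the two added principles can be omitted. We use a consequence of Lyapunov's convexity theorem: given two atomless probabilities and $t\in[0,1]$, every event has a part that is a fraction $t$ of it under both.

**Proposition 7.1.** There is a relation on the Borel sets of $[0,1]$ with the following properties. On each countable family of events it coincides with the multiplication law of some atomless probability. Every finite set of events has a coin. Yet it is not the multiplication law of any atomless probability.

*Proof.* Let $P$ be Lebesgue measure and let $Q$ have density $2x$. Put $A\perp B$ iff $A$ and $B$ are independent under every mixture $(1-t)P+tQ$. Each covariance is a polynomial in $t$. So on a countable family, all but countably many $t$ give exactly this relation. Coins are obtained by halving each atom of a finite subalgebra under both measures.

Let $A=[0,\frac12]$ and $C=[0,\frac14]$. An extension $C'$ of $C$ from $A$ would have $P(C')=\frac12$ and $Q(C')=\frac14$. Its covariance with $A$ under the mixture would be
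$$t(1-t)\,\big(P(A)-Q(A)\big)\big(P(C')-Q(C')\big),$$
which is nonzero for $0<t<1$. So (extension) fails. Q.E.D.

Thus the pessimism of Dubois et al. is justified for rules that merely relate the independences among given events. No collection of such rules, each about countably many events, can replace (extension), even when coins are available.

**Proposition 7.2.** The other axioms of Theorem 4 do not imply (conjunction).

*Proof.* Let $P,Q$ be atomless with the same null events. Put $A\perp B$ iff $\mathrm{Cov}_P(A,B)+\mathrm{Cov}_Q(A,B)=0$. The classical rules and (non triviality) are clear.

For (extension), take $C'=CA$ if $A$ is null. Otherwise put $F=\neg(A+B)$ and $w(X,Y)=P(X)P(Y)+Q(X)Q(Y)$. Let $C'$ consist of $CA$, a fraction $b$ of $B$ and a fraction $f$ of $F$, under both measures. It is independent of $B$ and $F$ iff
$$b\,w(B,A+F)=w(B,CA)+f\,w(B,F),$$
$$f\,w(F,A+B)=w(F,CA)+b\,w(F,B).$$
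The equation of a null block is vacuous. The remaining equations ask for a fixed point of an affine map of $[0,1]^2$ into itself, so they have a solution. The classical rules then give the other required independences.

Finally, choose $P,Q$ so that two events $A,B$ have probability $\frac12$ under both, with $P(AB)=\frac13$ and $Q(AB)=\frac16$. Let $C$ be independent of the algebra of $A,B$ under both, with $P(C)=\frac13$ and $Q(C)=\frac23$. Then $C\perp B$, $C\perp AB$ and $A\perp B$, but $A$ depends on $BC$. Q.E.D.

## 8 CONCLUSION

For atomless measures, the unconditional independence of pairs of events is enough to support probability theory. The ordering of events, its completeness and the real numbers all follow from the axioms. Possibilistic multiplication laws obey the same core axioms, and a single rule about negation or disjunction decides which calculus we are in.

Two limits remain. Probabilities with atoms, including those on finite algebras, are covered only as restrictions of atomless ones, and we have given no intrinsic axioms for them. Also, our relations are symmetric. It would be interesting to know whether the non-symmetric weak independence used in plausible reasoning belongs to a similar common framework.
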